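# How Many Attributes Can a Stable Dynamic Network Embedding Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable dynamic embedding should position a node at time $t$ according to its behaviour at time $t$. Attributed unfolded adjacency spectral embedding (AUASE) has a stability guarantee for a fixed number $p$ of attributes, but is applied with $p$ comparable to the number of nodes. We ask how much it then reveals about other times. Among $m$ nodes that share their connection probabilities at time $t$, we prove that a bounded linear read-out of the embedding explains at most a fraction $p/m+o(1)$ of the variance of a label that cannot be predicted from that snapshot. The bound allows arbitrary attributes, any attribute weight and arbitrarily slowly diverging degrees, and it needs no singular value gap. It is attained: attributes that carry no information can make AUASE display communities before they form. We also prove that such placebo attributes can strictly lower the community detection threshold of the unfolded embedding, and that one-hot node identifiers bring it down to the information-theoretic limit.

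## 1 Introduction

Dynamic network embeddings are often computed from all snapshots at once and then used one snapshot at a time, for instance to predict future labels. This practice relies on stability: nodes that behave alike at time $t$ should be embedded alike at time $t$, whatever they do earlier or later.

Unfolded adjacency spectral embedding (UASE) [Jones and Rubin-Delanchy, 2020] is stable [Gallagher et al., 2021], and unfolding has been extended to other embedding methods [Davis et al., 2023]. Ceccherini et al. [2025] introduced its attributed version, AUASE. Their guarantee assumes $p=O(1)$, degrees growing at least polylogarithmically, and a mean matrix of rank $d$ whose non-zero singular values all have the order of the degree. Three of their four datasets, however, have $p/n$ equal to $0.43$, $0.19$ and $0.49$. The attributes there record the words that people use, which one expects to persist over time.

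Many persistent attributes act as a fingerprint, and the attribute nodes of AUASE are shared by all snapshots. We therefore ask: *how much of a node's behaviour at other times passes through the attribute nodes into its present embedding?*

We call this quantity the leak, and determine its worst case, including the constant. In a group of $m$ nodes with the same present connection probabilities it is $p/m$, for $p\le m$ (Theorems 1 and 3). It vanishes if the attribute noise is redrawn at each time, and it vanishes in continuous latent position models when $p=o(n)$ (Theorem 2). The same mechanism lets AUASE outperform UASE using attributes that are unrelated to the network (Theorem 4).

Joint embedding is known to induce dependence between snapshots, notably for the omnibus embedding [Pantazis et al., 2022]. Taing and Levin [2026] study the spectral embedding of one network with a misspecified dimension. Detection thresholds are known for block models with high-dimensional informative covariates [Deshpande et al., 2018; Ma and Nandy, 2021] and for weighted concatenations of matrices [Baharav et al., 2025]. Random features are known to increase the expressive power of graph neural networks [Abboud et al., 2021]. We know of no earlier stability result for a growing number of attributes, and of no earlier account of either effect described here.

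## 2 Theory & Methods

We observe adjacency matrices $\mathbf A^{(t)}\in\{0,1\}^{n\times n}$ of undirected networks without loops, and attribute matrices $\mathbf C^{(t)}\in\mathbb R^{n\times p}$, for $t\in[T]$. Throughout, $T$ is fixed, $N=n+p$, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1 Attributed Unfolded Adjacency Spectral Embedding

For a weight $\alpha\in[0,1)$, which may depend on $n$, let

$$
\mathbf A_C^{(t)}=\begin{bmatrix}(1-\alpha)\mathbf A^{(t)}&\alpha\mathbf C^{(t)}\\ \alpha\mathbf C^{(t)\top}&\mathbf 0\end{bmatrix},\qquad
\mathbf A_C=(\mathbf A_C^{(1)}\mid\cdots\mid\mathbf A_C^{(T)}).
$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\mathbf A_C$ and $v_k$ its right singular vectors. Write $v_k^{(t)}\in\mathbb R^n$ for the part of $v_k$ indexed by the nodes at time $t$. The embedding $\hat{\mathbf Y}^{(t)}\in\mathbb R^{n\times d}$ has columns $\sigma_k^{1/2}v_k^{(t)}$, $k\le d$. UASE is the case $\alpha=0$.

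If $\mathbf C^{(t)}=\mathbf C$ for all $t$, and $u_k$ is the node part of the left singular vector, the singular vector equations give

$$
\sigma_kv_k^{(t)}=(1-\alpha)\mathbf A^{(t)}u_k+\frac{\alpha^2}{\sigma_k}\,\mathbf C\mathbf C^\top\sum_{t'=1}^Tv_k^{(t')}.\tag{1}
$$

The diagonal of $\mathbf C\mathbf C^\top$ thus returns to each node its own time average. This term is the source of both effects.

### 2.2 Attributed Dynamic Network Model

**Definition 1** (Model). Node $i$ has a latent position $Z_i^{(t)}$ at time $t$. Given the collection $Z$ of all positions, the variables $\mathbf A_{ij}^{(t)}$, $i<j$, and $\mathbf C^{(t)}_{i\ell}$ are independent. The variable $\mathbf A_{ij}^{(t)}$ is Bernoulli with mean $\mathbf P^{(t)}_{ij}=\rho f(Z_i^{(t)},Z_j^{(t)})$, where $f$ is symmetric with values in $[0,1]$. The law of $\mathbf C^{(t)}_{i\ell}$ depends only on $\ell$ and $Z_i^{(t)}$, and its mean is $\mathbf D^{(t)}_{i\ell}$.

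The same formula defines the diagonal of $\mathbf P^{(t)}$. As Ceccherini et al. [2025] observe, attributes may be stored in the latent position. Then $\mathbf C^{(t)}=\mathbf D^{(t)}$, so the model covers attributes with any dependence across nodes and times.

**Definition 2** (Cohort). A set $S$ of $m$ nodes, determined by the positions at time $t$, is a *cohort* if $\mathbf P^{(t)}_{ij}$ and $\operatorname{Var}(\mathbf C^{(t)}_{i\ell}\mid Z)$ do not depend on $i\in S$, for all $j$ and $\ell$. Its *attribute rank* $r\le p$ is the dimension of the affine span of the rows $\mathbf D^{(t)}_i$, $i\in S$. Its *contrast space* is

$$
F=\{\eta\in\mathbb R^n:\ \eta\text{ is supported on }S,\ \mathbf 1^\top\eta=0,\ \mathbf D^{(t)\top}\eta=0\},
$$

which has dimension $m-r-1$.

### 2.3 Theoretical Results

**Assumption 1** (Low-rank networks). $\operatorname{rank}\mathbf P^{(t)}\le n^{1/2}$ for all $t$.

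**Assumption 2** (Sparsity). $1/N\le\rho\le1$ and $\rho N\to\infty$.

**Assumption 3** (Attribute noise). For some $\tau\ge0$, which may depend on $n$, we have $|\mathbf C_{i\ell}^{(t)}-\mathbf D_{i\ell}^{(t)}|\le\tau$ and $\operatorname{Var}(\mathbf C_{i\ell}^{(t)}\mid Z)\le\rho\tau^2$.

Nothing is assumed about the size or rank of $\mathbf D^{(t)}$, or about any singular value. Attributes stored in the latent position satisfy Assumption 3 with $\tau=0$. The noise level of $\mathbf A_C$ is

$$
\varsigma=(1-\alpha+\alpha\tau)(\rho N)^{1/2}.
$$

**Theorem 1** (Contrasts vanish in every coordinate). *Under Assumptions 1–3, let $S$ be a cohort at time $t$ with $m-r\ge3$. For every unit vector $\eta\in F$, which may depend on the latent positions at all times,*

$$
\mathbb E\Big[\max_k\ \sigma_k\langle\eta,v_k^{(t)}\rangle^2\ \Big|\ Z\Big]\le c_T\,\frac{N}{m-r-1}\,\frac{\varsigma}{(\rho N)^{1/14}},
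$$

*where $c_T$ depends only on $T$.*

The maximum runs over all singular vectors, including those at or below the noise level. This matters even for fixed $p$. In the scaling of Ceccherini et al. [2025], attributes have size $\rho^{1/2}$, so their blocks have norm of order $(\rho n)^{1/2}$, the same order as the noise.

### 2.4 Stability Properties

**Definition 3** (Leak). A *hidden label* on a set $S$ of $m$ nodes is a function $\xi=(\xi_i)_{i\in S}$ of $Z$ whose entries, given the positions at time $t$, are independent and uniformly bounded, with mean zero and variance one. For $R>0$, its *leak* into $\hat{\mathbf Y}^{(t)}$ is

$$
L=1-\min_{\gamma_0\in\mathbb R,\ \|\gamma\|\le R}\ \frac1m\sum_{i\in S}\Big(\xi_i-\gamma_0-(m/\varsigma)^{1/2}\,\hat{\mathbf Y}^{(t)}_i\gamma\Big)^2 .
$$

An example is the side that each node will take in a future random split. No function of $(\mathbf A^{(t)},\mathbf C^{(t)})$ is correlated with $\xi_i$, so stability calls for $L\to0$.

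Consider a coordinate whose singular value is at least of order $\varsigma$ and which has a non-vanishing share of its mass on $S$. After the scaling in Definition 3, its root mean square on $S$ is at least of order one. The bound $R$ therefore only prevents the read-out from magnifying directions that vanish on this scale.

**Corollary 1** (The $p/m$ law). *Under Assumptions 1–3, let $S$ be a cohort with $m/N$ bounded away from zero, and fix $d$ and $R$. For every hidden label and every sequence of weights $\alpha$,*

$$
L\le \frac rm+o_{\mathbb P}(1)\le\frac pm+o_{\mathbb P}(1).
$$

If the cohort shares one latent position, its attributes differ only by freshly drawn noise and $r=0$. There is then no leak, even when $p$ is proportional to $n$.

With continuous latent positions there may be no large cohorts. The next result covers this case.

**Theorem 2** (Continuous latent positions). *Suppose Assumptions 1–3 hold with $\tau=0$ and $p=o(n)$. Suppose that $f$ is a fixed continuous function, with values in $(0,1)$, of components of the latent positions that lie in a compact metric space. Then, for fixed $d$ and $R$ and any weights $\alpha$, every hidden label on $[n]$ has $L=o_{\mathbb P}(1)$.*

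### 2.5 Parameter Selection

Theorem 1 holds for every $d$ simultaneously, so a bounded dimension may be selected from the data. By a union bound, $\alpha$ may be selected from a finite grid.

Projecting the attributes onto $r_0$ directions chosen in advance limits the leak to $r_0/m+o_{\mathbb P}(1)$. Theorem 4 below also suggests a control for experiments. Reassigning whole attribute trajectories to randomly permuted nodes preserves their persistence and removes their relation to the network. A comparison with this placebo, unlike a comparison with $\alpha=0$, isolates the information in the attributes.

## 3 Two Solved Examples

In both examples, $\xi_1,\dots,\xi_n$ are independent uniform signs and $\mathbf C^{(t)}=\mathbf C$ is deterministic. The attributes are therefore a placebo, containing no information about $\xi$. We assume that their normalised stable rank converges:

$$
\frac{\|\mathbf C\|_{\mathrm F}^2}{n\|\mathbf C\|^2}\to\kappa>0.
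$$

For a typical Gaussian matrix with $p/n\to y>0$, this holds with $\kappa=y/(1+\sqrt y)^2$. For *whitened* attributes, meaning $\mathbf C^\top\mathbf C\propto\mathbf I_p$, we have $\kappa=\lim p/n$.

### 3.1 Communities That Have Not Yet Formed

Let $T=2$, and let an Erdős–Rényi network split into two communities:

$$
\mathbf P^{(1)}_{ij}=\rho/2,\qquad \mathbf P^{(2)}_{ij}=\rho(2+\xi_i\xi_j)/4 .
$$

This is Definition 1 with $Z_i^{(1)}=(0,\mathbf C_i)$ and $Z_i^{(2)}=(\xi_i,\mathbf C_i)$. At time 1, the set $[n]$ is a cohort and $\xi$ is a hidden label.

**Theorem 3** (Sharpness). *Let $\rho n/\log n\to\infty$, let $\mathbf C$ have $p\le n$ centred columns, and choose $\alpha$ so that $\alpha\|\mathbf C\|=(1-\alpha)\rho n/8$. For fixed $d\ge2$ and $R>0$, the leak of $\xi$ into $\hat{\mathbf Y}^{(1)}$ satisfies $L\ge\kappa/2-o_{\mathbb P}(1)$. If $\mathbf C$ is whitened, then*

$$
L=p/n+o_{\mathbb P}(1).
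$$

Thus neither the constant in Corollary 1 nor the condition $p=o(n)$ in Theorem 2 can be improved. For whitened attributes with $p/n\to1$, the signs of one coordinate of $\hat{\mathbf Y}^{(1)}$ give the future communities of all but $o_{\mathbb P}(n)$ nodes. The weight need not be extreme: whitened attributes of unit variance and $\rho n=8\sqrt n$ give $\alpha=1/2$.

### 3.2 Community Detection with Placebo Attributes

Now let $T\ge2$, and let the communities be permanent but weak. For a fixed $\lambda>0$, take

$$
\mathbf P^{(t)}_{ij}=\rho+\lambda\,\xi_i\xi_j\sqrt{\rho(1-\rho)/n},\qquad \rho\le\tfrac12,\qquad \rho n/\log^4n\to\infty .
$$

Assume that the spectral distribution of $\mathbf C\mathbf C^\top/\|\mathbf C\|^2$ converges; its limit has mean $\kappa$. We specify $\alpha$ by fixing

$$
h=\frac{T\alpha^2\|\mathbf C\|^2}{(1-\alpha)^2\,n\rho(1-\rho)} .
$$

For Gaussian attributes of size $\rho^{1/2}$ with $p$ proportional to $n$, a fixed $h>0$ keeps $\alpha$ away from $0$ and $1$. Fix $t$ and define the overlap $O_k=\langle\xi,v_k^{(t)}\rangle^2/n$.

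**Theorem 4** (Placebo effect).

1. *For UASE, if $T\lambda^4<1$ then $O_k\to0$ in probability for every fixed $k$.*
2. *There is $c_T'>0$ such that, if $0<h\le c_T'\kappa$ and $T\lambda^4\ge1-\kappa h/(2T)$, then $O_2$ converges in probability to a positive constant.*
3. *If $\mathbf C=\mathbf I_n$ and $T\lambda^2>1$, there is an $h$ for which $O_2$ converges in probability to a positive constant.*

Part 1 is the familiar threshold for a rectangular spiked matrix [Benaych-Georges and Nadakuditi, 2012; Baharav et al., 2025], which we verify for symmetric Bernoulli blocks. By part 2, every such placebo allows AUASE to detect some communities that UASE misses. Part 3 cannot be improved, since no method detects the communities when $T\lambda^2<1$ [Ma and Nandy, 2021].

Equation (1) explains the gain. The placebo reinforces the time average at first order in $h$, while the noise that it adds matters only at second order.

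## 4 Conclusion

The price of persistent attributes in AUASE is a leak between snapshots, whose worst case is the number of attributes divided by the size of the cohort. When communities are permanent, the same exchange between snapshots improves detection. A gain over UASE therefore does not by itself show that the attributes are informative.

Our upper bounds concern bounded linear read-outs, fixed $T$, and edges that are conditionally independent over time. Non-linear read-outs and persistent edges remain open. We have run no experiments, and we do not claim that these effects account for any published empirical result.

# Supplementary Material

## A Proof of Theorem 1 and Corollary 1

We show that the spectral measure of a contrast has no large atoms away from zero. Propositions 1 and 3 follow the standard route to a matrix Dyson equation [see He et al., 2018], and we prove the versions we need. Proposition 2 and the bound on atoms use the structure of AUASE.

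Condition on $Z$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $T$. Let $\tilde H$ be the symmetric dilation of $\mathbf A_C/\varsigma$, and put $\tilde\sigma_k=\sigma_k/\varsigma$. The coordinates of $\tilde H$ are the *rows* $j\in[N]$ and the *columns* $(j,t)$ of $\mathbf A_C$. Write

$$
\tilde H=H_0+X+\Xi,\qquad X=\sum_ew_eE_e .
$$

Here $H_0$ is obtained by replacing $\mathbf A^{(t)},\mathbf C^{(t)}$ with $\mathbf P^{(t)},\mathbf D^{(t)}$, and $\Xi$ accounts for the absent loops. The sum runs over $e=(\{i,j\},t)$ with $i\ne j$ in $[N]$. The symmetric matrix $E_e$ has four non-zero entries, all equal to one, and exchanges $i\leftrightarrow(j,t)$ and $j\leftrightarrow(i,t)$.

The $w_e$ are independent and centred, with variances $s_e=s_{ij}^{(t)}$. Set $s_{ii}^{(t)}=0$. With $\delta=(\rho N)^{-1/2}$,

$$
|w_e|\le\delta,\qquad s_e\le3/N,\qquad\|\Xi\|\le\delta,\qquad N^{-1/2}\le\delta.\tag{2}
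$$

The constant 3 leaves room for Appendix D.

Take $\operatorname{Im}z<0$, put $\varepsilon=\min(|\operatorname{Im}z|,1)$, and assume $\delta\le\varepsilon$. The resolvent $G=(z-H_0-X)^{-1}$ is complex symmetric, with $\|G\|\le1/\varepsilon$ and $\operatorname{Im}G\succeq0$. Let $G_e$ be the resolvent with $w_e$ set to zero, and let $\pi_e=E_e^2$ be the projection onto the four coordinates of $e$. Since $G-G_e=w_eG_eE_eG=w_eGE_eG_e$,

$$
\|G-G_e\|\le\delta\varepsilon^{-2},\qquad\|\pi_e(G-G_e)y\|\le\frac\delta\varepsilon\min\{\|\pi_eGy\|,\|\pi_eG_ey\|\}.\tag{3}
$$

In particular, $\|\pi_eGy\|$ and $\|\pi_eG_ey\|$ agree within a factor of two. Also, $\sum_es_e\pi_e\preceq3T\,I$.

**Proposition 1.** *For deterministic real unit vectors $x,y$, we have $\operatorname{Var}(x^\top Gy)\lesssim\delta^2\varepsilon^{-6}$.*

*Proof.* By (3),

$$
|x^\top(G-G_e)y|\le|w_e|\Big(|x^\top G_eE_eG_ey|+\frac\delta\varepsilon\|\pi_eG_ex\|\|\pi_eG_ey\|\Big),
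$$

and the bracket is independent of $w_e$. Apply the Efron–Stein inequality, then use (3) to return from $G_e$ to $G$:

$$
\operatorname{Var}(x^\top Gy)\lesssim\sum_es_e\,\mathbb E\Big[|x^\top GE_eGy|^2+\frac{\delta^2}{\varepsilon^2}\|\pi_eGx\|^2\|\pi_eGy\|^2\Big].
$$

The $E_e$ have disjoint supports, so $\sum_e|x^\top GE_eGy|^2\le4\|Gx\|^2\|Gy\|^2$. The two sums are therefore $O(N^{-1}\varepsilon^{-4})$ and $O(\delta^2\varepsilon^{-6})$. ∎

Define $\mathcal S(Q)=\sum_es_eE_eQE_e$. For symmetric $Q$, decompose

$$
\mathcal S(Q)=\Psi(Q)+\Gamma(Q)+\mathcal R(Q).\tag{4}
$$

The matrix $\Psi(Q)$ is diagonal, and $\Gamma(Q)$ is symmetric and supported on the pairs $\{i,(i,t)\}$. Their entries are

$$
\Psi(Q)_i=\sum_{j,t}s_{ij}^{(t)}Q_{(j,t),(j,t)},\qquad\Psi(Q)_{(i,t)}=\sum_js_{ij}^{(t)}Q_{jj},\qquad\Gamma(Q)_{i,(i,t)}=\sum_js_{ij}^{(t)}Q_{j,(j,t)}.
$$

Each entry of the remainder $\mathcal R(Q)$ receives at most $T$ terms, and each entry of $Q$ is used at most $T$ times. Hence $\|\mathcal R(Q)\|\lesssim\|Q\|_{\mathrm F}/N\lesssim N^{-1/2}\|Q\|$.

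The term $\Gamma$ is present because the networks are undirected. It would couple the copies of a node at different times, but a sign symmetry makes it negligible.

**Proposition 2.** *Every entry of $\mathbb E\,\Gamma(G)$ is $O(\delta\varepsilon^{-4})$.*

*Proof.* An entry of $\Gamma(G)$ has the form $\operatorname{tr}(BG)$, with $B$ deterministic and $\|B\|\le3/N$. Deleting all the $\mathbf P^{(t)}$ from $H_0$ changes $G$ by a matrix of rank at most $2Tn^{1/2}$ and norm at most $2/\varepsilon$. This changes the trace by $O(\delta/\varepsilon)$, so we may assume that they have been deleted.

Replace the network variables $w_e$ by $-w_e$ one at a time, leaving the attribute variables unchanged. In the expansion

$$
G=G_e+w_eG_eE_eG_e+w_e^2(G_eE_e)^2G_e+w_e^3(G_eE_e)^3G,
$$

the expectations of the first three terms do not change. The last term has rank at most four. The total change in $\mathbb E\operatorname{tr}(BG)$ is therefore $\lesssim\sum_e\delta s_e/(N\varepsilon^4)\lesssim\delta\varepsilon^{-4}$.

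Let $J$ be diagonal, equal to $+1$ on node rows and attribute columns, and to $-1$ on attribute rows and node columns. Conjugation by $J$ negates the network blocks and preserves the attribute blocks, and the remaining blocks are zero. After all the replacements, the resolvent is thus $JGJ$. Since $\Gamma(JGJ)=-\Gamma(G)$, the change just bounded equals $2|\mathbb E\operatorname{tr}(BG)|$. ∎

Write $\Psi=\Psi(\mathbb EG)$ and $M=(z-H_0-\Psi)^{-1}$. Since $\operatorname{Im}\Psi\succeq0$, we have $\|M\|\le1/\varepsilon$. The identity $\operatorname{Im}M=M(|\operatorname{Im}z|+\operatorname{Im}\Psi)M^*$ gives $|M_{jj}|\ge|M_{jj}|^2\operatorname{Im}\Psi_j$, and so

$$
|M_{jj}|\operatorname{Im}\Psi_j\le1.\tag{5}
$$

**Proposition 3.** $\|\mathbb EG-M\|\lesssim\delta\varepsilon^{-6}$.

*Proof.* Let $x,y$ be complex unit vectors. Since $\mathbb E[w_eG_e]=0$,

$$
\mathbb E[w_e\,x^*E_eGy]=\mathbb E[w_e^2\,x^*E_eG_eE_eGy].
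$$

On the right, replace $G$ by $G_e$, integrate $w_e^2$, and then replace both copies of $G_e$ by $G$. By (3), the error is $O(s_e\delta\varepsilon^{-2}\|\pi_ex\|\,\mathbb E\|\pi_eGy\|)$. Summing over $e$ by Cauchy–Schwarz gives

$$
\|\mathbb E[XG]-\mathbb E[\mathcal S(G)G]\|\lesssim\delta\varepsilon^{-3}.
$$

By Propositions 1 and 2 and Minkowski's inequality, every entry of $\Psi(G)-\Psi+\Gamma(G)$ has $L^2$ norm $O(\delta\varepsilon^{-4})$. This matrix has a fixed support with at most $T+1$ entries in each row and column. Therefore

$$
\mathbb E\|(\Psi(G)-\Psi+\Gamma(G))^*x\|\lesssim\delta\varepsilon^{-4}.
$$

Together with (4), this yields $\|\mathbb E[\mathcal S(G)G]-\Psi\,\mathbb EG\|\lesssim\delta\varepsilon^{-5}$. As $(z-H_0)G=I+XG$, we obtain $\|M^{-1}\mathbb EG-I\|\lesssim\delta\varepsilon^{-5}$. Multiply by $M$. ∎

In the rest of this appendix and the next, vectors of $\mathbb R^n$ are placed on the node columns at time $t$.

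**Proposition 4.** *Let $\delta\le\varepsilon\le1/2$, and let $\eta$ be a unit vector with $H_0\eta=0$. Suppose that $|z|\operatorname{Im}(\eta^\top\mathbb EG\,\eta)\le\Lambda$ whenever $\operatorname{Im}z=-\varepsilon$ and $|z|\le2/\varepsilon$. Then*

$$
\mathbb E\max_k\tilde\sigma_k\langle\eta,v_k\rangle^2\lesssim(\Lambda+1)\varepsilon+\delta\varepsilon^{-4}.
$$

*Without the hypothesis on $G$, the left side is $O(1)$.*

*Proof.* We have $\tilde\sigma_k|\langle\eta,v_k\rangle|\le\|\tilde H\eta\|$ and $\mathbb E\|\tilde H\eta\|^2=\mathbb E\|(X+\Xi)\eta\|^2\lesssim1$. This proves the last claim. It also shows that the indices with $\tilde\sigma_k>1/\varepsilon$ contribute $O(\varepsilon)$.

If $0<\tilde\sigma_k\le1/\varepsilon$, take $z=l\varepsilon-\mathrm i\varepsilon$ with $l=\lceil\tilde\sigma_k/\varepsilon\rceil$, so that $\tilde\sigma_k\le|z|\le2/\varepsilon$. The spectral measure of $\tilde H$ at $\eta$ has mass at least $\langle\eta,v_k\rangle^2/2$ at $\tilde\sigma_k$. Hence

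$$
\tilde\sigma_k\langle\eta,v_k\rangle^2\le4\varepsilon|z|\operatorname{Im}\eta^\top(z-\tilde H)^{-1}\eta\le4\varepsilon\Lambda+8|\eta^\top(G-\mathbb EG)\eta|+8\delta\varepsilon^{-2}.
$$

There are at most $2\varepsilon^{-2}$ values of $l$. By Proposition 1, the expected maximum of the middle term over these values is $O(\delta\varepsilon^{-4})$. ∎

**Proof of Theorem 1.** The columns of $\mathbf P^{(t)}$ indexed by $S$ are equal, so $H_0$ vanishes on $F$. Let $s_j$ be the common value of $s_{ij}^{(t)}$ for $i\in S\setminus\{j\}$, and put

$$
\psi=\sum_{j\in[N]}s_j\,\mathbb EG_{jj},\qquad g=\frac1{z-\psi},\qquad q=\frac{\dim F}N .
$$

For $i\in S$ we have $|\Psi_{(i,t)}-\psi|\le3/(N\varepsilon)$. Thus $\|M\eta-g\eta\|\le3/(N\varepsilon^3)$ for every unit $\eta\in F$.

Take $\varepsilon=(c\delta)^{1/7}$, where $c\ge1$ is a large constant depending on $T$. If $\varepsilon>1/2$, the last claim of Proposition 4 proves the theorem. Otherwise Proposition 3 gives, for $\operatorname{Im}z=-\varepsilon$,

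$$
\|\mathbb EG-M\|\le\varepsilon,\qquad|\eta^\top\mathbb EG\,\eta-g|\le\varepsilon\quad\text{for all unit }\eta\in F.\tag{6}
$$

We claim that $|z|\operatorname{Im}g\le8/q$ for $|z|\le2/\varepsilon$. This is immediate if $\operatorname{Im}g<2\varepsilon$, so suppose $\operatorname{Im}g\ge2\varepsilon$.

For each $j\in[N]$, the vectors of $F$ supported on $S\setminus\{j\}$ form a space of dimension at least $qN-1\ge qN/2$. Sum (6) over an orthonormal basis of this space and use $\operatorname{Im}\mathbb EG\succeq0$:

$$
\operatorname{Im}\Psi_j\ge s_j\sum_{i\in S\setminus\{j\}}\operatorname{Im}\mathbb EG_{(i,t),(i,t)}\ge\frac{s_j\,qN\operatorname{Im}g}4 .
$$

By (5), $s_j|M_{jj}|\le4/(qN\operatorname{Im}g)$. Summing over $j$ gives $|\psi|\le4/(q\operatorname{Im}g)+3\varepsilon$. Since $|z|\le|\psi|+1/|g|$ and $\operatorname{Im}g\le1/\varepsilon$, we get $|z|\operatorname{Im}g\le4/q+4\le8/q$, as claimed.

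By (6), Proposition 4 applies with $\Lambda=8/q+2$. It gives the bound $O(\delta^{1/7}/q)$, which is the theorem. ∎

**Proof of Corollary 1.** If $q\le(\rho N)^{-1/28}$, then $r/m\ge1-o(1)$, and the claim follows from $L\le1$.

Otherwise, let $\Pi$ be the projection onto $F$ and take $\eta=\Pi\xi/\|\Pi\xi\|$. Pairing the residual in Definition 3 with $\eta$ gives

$$
(1-L)^{1/2}\ge m^{-1/2}\|\Pi\xi\|-R\Big(d\max_k\tilde\sigma_k\langle\eta,v_k\rangle^2\Big)^{1/2}.\tag{7}
$$

The last term is $o_{\mathbb P}(1)$ by Theorem 1. The projection $\Pi$ is determined by the positions at time $t$. Given those positions, $\|\Pi\xi\|^2$ has mean $m-r-1$ and variance $O(m)$. The result follows. ∎

## B Proof of Theorem 2

Constants may now depend on $f$ and on the bound for $\xi$, but not on $\varepsilon$. Fix $\varepsilon\le1/2$ and let $n$ be large. For distinct nodes, $s_{ij}^{(t)}=f(1-\rho f)/N\gtrsim1/N$, where $f$ is evaluated at their positions.

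Partition the compact space into finitely many cells on which every $f(\cdot,x)$ varies by at most $\varepsilon^4$. This partitions the nodes at time $t$. Let $F$ now consist of the vectors whose restriction to each cell is orthogonal to $\mathbf 1$ and is annihilated by $H_0$. Its codimension is $o(n)$, by Assumption 1 and $p=o(n)$.

Let $\operatorname{Im}z=-\varepsilon$ and $|z|\le2/\varepsilon$. Within a cell, $\Psi_{(i,t)}$ varies by $O(\varepsilon^3)$. Put $g_i=1/(z-\Psi_{(i_0,t)})$, where $i_0$ is a fixed representative of the cell of $i$, and let $g=\operatorname{diag}(g_i)$. For a unit vector $\eta\in F$ we have $H_0g\eta=0$, so $\|M^{-1}g\eta-\eta\|\lesssim\varepsilon^2$. Multiplying by $M$ and using Proposition 3,

$$
|\eta^\top(\mathbb EG-g)\eta|\lesssim\varepsilon.\tag{8}
$$

Let $y=n^{-1}\sum_i\operatorname{Im}g_i\le1/\varepsilon$. Sum (8) over an orthonormal basis of $F$, and bound each of the remaining $o(n)$ directions by $2/\varepsilon$. This gives

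$$
n^{-1}\sum_{i\le n}\operatorname{Im}\mathbb EG_{(i,t),(i,t)}=y+O(\varepsilon).
$$

Hence either $y\lesssim\varepsilon$, or $\operatorname{Im}\Psi_j\gtrsim y$ for every node $j$. In the second case, (5) and Proposition 3 give $|\Psi_{(i,t)}|\lesssim1/y$ for all $i$. Some $i$ has $|g_i|\ge y$, so $|z|\lesssim1/y$. In both cases, $|z|y\lesssim1$.

Take $\eta=\Pi\xi/\|\Pi\xi\|$, with $\Pi$ the projection onto $F$. Since $F$ has codimension $o(n)$, we have $\|\eta-n^{-1/2}\xi\|=o_{\mathbb P}(1)$. As $\xi$ is bounded, $\operatorname{Im}\eta^\top g\eta\lesssim y+o_{\mathbb P}(1)$, uniformly in $z$. By (8), Proposition 4 applies with $\Lambda=O(1)$, on an event determined by $Z$ whose probability tends to one.

On that event, $\mathbb E[\max_k\tilde\sigma_k\langle\eta,v_k\rangle^2\mid Z]\lesssim\varepsilon$. Inequality (7) and Markov's inequality give $\limsup_n\mathbb P(L>x)\lesssim R^2d\,\varepsilon/x^2$ for every $x>0$. Let $\varepsilon\to0$. Finally, taking $\gamma_0=0$ and $\gamma=0$ shows that $L\ge-o_{\mathbb P}(1)$. ∎

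## C Proof of Theorem 3

Divide $\mathbf A_C$ by $(1-\alpha)\rho n/4$. The scaled attribute block $\tilde{\mathbf C}$ has norm $1/2$. Let $x$ be $\xi$ centred and normalised to unit length. By the matrix Bernstein inequality, the two network blocks equal $2\cdot\mathbf 1\mathbf 1^\top/n$ and $2\cdot\mathbf 1\mathbf 1^\top/n+xx^\top$, up to $o_{\mathbb P}(1)$ in norm.

The constant parts give the singular value $2\sqrt2$. Their row and column spaces are orthogonal to those of the remaining matrix, which is the sum of $xx^\top$ and an attribute part of norm $2^{-1/2}$. The top singular value $\sigma$ of this remaining matrix lies in $[1,1+2^{-1/2}]$, and its second is at most $2^{-1/2}$. By Wedin's theorem, $v_2$ agrees with its top right singular vector, up to sign and $o_{\mathbb P}(1)$.

Let $y_1,y_2$ be the node parts of that right singular vector. Let $u,w$ be the node and attribute parts of the left one. Then

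$$
\sigma y_1=\tilde{\mathbf C}w,\qquad\sigma y_2=\tilde{\mathbf C}w+(x^\top u)x,\qquad\sigma w=\tilde{\mathbf C}^\top(y_1+y_2).
$$

With $K=\tilde{\mathbf C}\tilde{\mathbf C}^\top$, these equations give

$$
y_1=\frac{x^\top u}\sigma\,\phi(K)x,\qquad\phi(k)=\frac k{\sigma^2-2k}.
$$

Pairing the two singular vectors shows that $\sigma\le|x^\top u|+2^{-1/2}$, so $|x^\top u|\ge1-2^{-1/2}$. Moreover, $x^\top Kx=n^{-1}\operatorname{tr}K+o_{\mathbb P}(1)=\kappa/4+o_{\mathbb P}(1)$. Hence $\|y_1\|$ is bounded away from zero with probability tending to one.

On $[0,1/4]$ we have $2k\,\phi(1/4)\le\phi(k)\le\phi(1/4)$. The squared cosine between $x$ and $y_1$ is therefore

$$
\frac{(x^\top\phi(K)x)^2}{x^\top\phi(K)^2x}\ge\frac{x^\top\phi(K)x}{\phi(1/4)}\ge2x^\top Kx=\frac\kappa2+o_{\mathbb P}(1).
$$

Regress $\xi$ on the second coordinate of the embedding alone. The coefficient in Definition 3 is $O_{\mathbb P}((\varsigma/\sigma_2)^{1/2})=o_{\mathbb P}(1)$, so it is admissible. Thus $L$ is at least the squared cosine, up to $o_{\mathbb P}(1)$.

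If $\mathbf C$ is whitened, then $4K$ is a projection of rank $p$ and $\phi(K)$ is a multiple of it. The squared cosine is then $4x^\top Kx=p/n+o_{\mathbb P}(1)$. Corollary 1 gives the matching upper bound. ∎

## D Proof of Theorem 4

We locate an outlier from the Dyson equation, in the manner of Benaych-Georges and Nadakuditi [2012] and Yang et al. [2026].

Rotating the attribute space, or adding or deleting zero attributes, does not alter the node embedding. We may therefore take $p=n$. Use the notation of Appendix A, with normalisation $(1-\alpha)\sqrt{n\rho(1-\rho)}$ and $\delta=(n\rho(1-\rho))^{-1/2}$. Given $\xi$, the bounds (2) hold for large $n$, and the network variances are $(1+o(1))/n$ uniformly.

Let $H_C$ be the attribute part of $H_0$, let $\tilde{\mathbf C}$ be the scaled attribute block, and put $K=T\tilde{\mathbf C}\tilde{\mathbf C}^\top$. Then $\|K\|=h$, and the spectral distribution of $K$ tends to a law $\nu$ on $[0,h]$ with mean $\kappa h$. Define

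$$
\varphi_z(y)=\int\frac{\nu(dk)}{z-y-k/z}.
$$

Given $z$ and $a$, put

$$
b=\varphi_z(a),\qquad g=\frac1{z-a},\qquad\beta=b+(T-1)g,\qquad\Phi_z(a)=\varphi_z(\beta).\tag{9}
$$

Call $(\sigma_*,a_*)\in(0,\infty)^2$ an *edge point* if

$$
\sigma_*-h/\sigma_*>\max(a_*,\beta_*),\qquad\Phi_{\sigma_*}(a_*)=a_*,\qquad\Phi'_{\sigma_*}(a_*)=1,
$$

where starred quantities are evaluated at $(z,a)=(\sigma_*,a_*)$. On $\{\sigma\ge\sigma_*,\ 0\le a\le a_*\}$, all denominators in (9) are then positive. On this set, $\Phi_\sigma(a)$ is strictly decreasing in $\sigma$ and strictly convex in $a$.

Let $\Delta(a,\beta)$ be diagonal, equal to $\beta$ on node rows, $a$ on node columns and zero elsewhere. Put $M^\circ=(z-H_C-\Delta(a,\beta))^{-1}$. Eliminating the attribute coordinates shows that $M^\circ$ has the following blocks:

- $(z-\beta-K/z)^{-1}$ on the node rows;
- $(z-a-K/z)^{-1}$ on node-column vectors that are constant in time;
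- $(z-a)^{-1}I$ on node-column vectors that sum to zero over time.

The blocks between these three spaces vanish.

**Proposition 5.** *If $(\sigma_*,a_*)$ is an edge point, then $\|H_C+X\|\le\sigma_*+o_{\mathbb P}(1)$.*

*Proof.* We combine the sharp concentration inequality of Brailovskaya and van Handel [2024, Section 2.3.2] with the formula of Lehner [1999] for the edge of the associated free model; see also Bandeira et al. [2023]. Together they state the following.

Let $X$ be a sum of independent centred symmetric $D\times D$ matrices of norm at most $\delta$. Put $s^2=\|\mathbb EX^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. For deterministic symmetric $H$, any deterministic $Q\succ0$ and any $x\ge0$, with probability at least $1-2De^{-x}$,

$$
\lambda_{\max}(H+X)\le\lambda_{\max}\big(Q^{-1}+H+\mathbb E[XQX]\big)+O\big((vs)^{1/2}\log^{3/4}D+vx^{1/2}+\delta^{1/3}s^{2/3}x^{2/3}+\delta x\big).
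$$

Here $s=O(1)$, $v=O(n^{-1/2})$ and $\delta\log^2n\to0$. With $x=2\log D$, the error term is $o(1)$.

Take $Q=M^\circ$ at $(\sigma_*,a_*,\beta_*)$. It is bounded and positive definite, since the Schur complements above are uniformly positive definite. By (4), $\mathbb E[XQX]=\Delta(a_*,\beta_*)+o(1)$. Hence $Q^{-1}+H_C+\mathbb E[XQX]=\sigma_*I+o(1)$. The spectrum of a dilation is symmetric, which completes the proof. ∎

Let $\theta=\lambda\sqrt T$. Let $\mu_n$ be the spectral measure of $\tilde H$ at the vector $\xi/\sqrt n$, placed on the node columns at time $t$. Each non-zero singular value $\tilde\sigma_k$ contributes an atom of mass $O_k/2$ to $\mu_n$ at $\tilde\sigma_k$.

**Proposition 6.** *Suppose an edge point exists. There are Cauchy transforms $a(z),b(z),g(z)$ of probability measures on $[-\sigma_*,\sigma_*]$ that satisfy (9) and $a=\Phi_z(a)$ for $\operatorname{Im}z<0$. The measure $\mu_n$ converges weakly, in probability, to the probability measure with Cauchy transform*

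$$
\chi(z)=\frac1T\,\frac{b}{1-\theta^2ab}+\frac{T-1}T\,g .
$$

*Proof.* First let $-\operatorname{Im}z$ be large. Put

$$
a_n=n^{-1}\sum_{j\le n}\mathbb EG_{jj},\qquad\beta_n=n^{-1}\sum_{j\le n}\sum_{t'}\mathbb EG_{(j,t'),(j,t')},
$$

with expectations conditional on $\xi$. Then $\Psi=\Delta(a_n,\beta_n)+o(1)$.

The matrix $H_0-H_C$ has rank at most four, so it has a negligible effect on normalised traces. By Proposition 3, $(a_n,\beta_n)$ is a fixed point, up to $o(1)$, of

$$
(a,\beta)\mapsto\big(\varphi_z(\beta),\ \varphi_z(a)+(T-1)/(z-a)\big).
$$

This map is a contraction of the unit bidisc. Hence $(a_n,\beta_n)$ converges to its fixed point $(a(z),\beta(z))$, uniformly in $\xi$.

The same argument applies to $H_C+X$. Thus $a,b,g$ are the limits of the normalised traces of its resolvent over the three spaces listed above, in mean and, by Proposition 1, in probability. By Proposition 5, they are Cauchy transforms of probability measures on $[-\sigma_*,\sigma_*]$. The equations extend to the lower half-plane by analyticity.

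Again let $-\operatorname{Im}z$ be large. Write $x_0$ for $\xi/\sqrt n$ placed on the node rows, $x_{t'}$ for its copy on the node columns at time $t'$, and $\bar x=T^{-1/2}\sum_{t'\in[T]}x_{t'}$. Then

$$
H_0=H_0'+\theta(x_0\bar x^\top+\bar xx_0^\top),
$$

where $H_0'$ does not depend on $\xi$. The matrix $M'=(z-H_0'-\Delta(a,\beta))^{-1}$ is deterministic and bounded, and differs from $M^\circ$ by a matrix of rank at most two.

Quadratic forms in independent signs concentrate around the trace. The compression of $M'$ to the span of $x_0,\dots,x_T$ therefore tends in probability to $\operatorname{diag}(a,b,g,\dots,g)$, in an orthonormal basis beginning with $x_0,\bar x$. The Woodbury identity now gives $x_t^\top Mx_t\to\chi(z)$.

By Propositions 1 and 3, the Cauchy transform of $\mu_n$ has the same limit. Convergence on an open set, together with $z\chi(z)\to1$ at infinity, implies the stated weak convergence. ∎

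**Proposition 7.** *If an edge point satisfies $\theta^2a_*b_*>1$, then $O_2$ converges in probability to a positive constant.*

*Proof.* On $(\sigma_*,\infty)$, the functions $a$ and $b$ are positive, have negative derivatives, and tend to zero. Wherever $a(\sigma)\le a_*$, the equations (9) and $a=\Phi_\sigma(a)$ hold by continuity from the lower half-plane.

We cannot have $a(\sigma)=a_*$ for $\sigma>\sigma_*$, since $\Phi_\sigma(a_*)<\Phi_{\sigma_*}(a_*)=a_*$. Thus $a(\sigma)<a_*$ throughout, and its limit as $\sigma\downarrow\sigma_*$ is a fixed point of $\Phi_{\sigma_*}$ in $[0,a_*]$. By strict convexity and tangency, this limit is $a_*$.

Consequently, $\theta^2ab=1$ at exactly one point $\sigma_0>\sigma_*$, where $\chi$ has a simple pole. On $(\sigma_*,\infty)$, the limit of $\mu_n$ consists of a single atom, at $\sigma_0$.

The unfolded network mean has rank at most two, so $\tilde\sigma_3\le\sigma_*+o_{\mathbb P}(1)$ by Proposition 5. Its norm diverges, so $\tilde\sigma_1\to\infty$. Only $\tilde\sigma_2$ can lie near $\sigma_0$, and hence $O_2/2$ converges to the mass of the atom. ∎

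**Proof of Theorem 4.**

*Part 1.* When $h=0$, we have $b=g$ and $\Phi_z(a)=1/(z-T/(z-a))$. The point $(1+\sqrt T,1)$ is an edge point, so Proposition 6 applies.

Put $y=ab$. Then $za=1+Ty$ and $zb=1+y$, so $z^2=1+T+Ty+1/y$. If $|y|=T^{-1/2}$, the right side is real and non-negative, which is impossible for $\operatorname{Im}z<0$. Since $y\to0$ at infinity, $|y|<T^{-1/2}$ on the whole lower half-plane.

The condition $T\lambda^4<1$ means that $\theta^2<\sqrt T$. Hence $z\chi(z)$ is bounded, and the limit of $\mu_n$ has no atom away from zero. Also $a\neq1/z$, so a positive proportion of the $\tilde\sigma_k$ exceed a positive constant, with probability tending to one. Therefore $O_k\to0$ for every fixed $k$.

*Part 2.* At $h=0$ and $(\sigma,a)=(1+\sqrt T,1)$, the Jacobian of $(\Phi_\sigma(a)-a,\ \Phi_\sigma'(a)-1)$ is triangular, with diagonal entries $\partial_\sigma\Phi<0$ and $\Phi''>0$. Near this point, $\Phi$ and its derivatives up to order three change by $O(h)$, uniformly in $\nu$. For small $h$, the inverse function theorem gives an edge point with

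$$
\sigma_*=1+\sqrt T+O(h),\qquad a_*=1+O(h),\qquad g_*=T^{-1/2}+O(h).
$$

At $a_*$ and $\beta_*$, the difference $\varphi_{\sigma_*}'-\varphi_{\sigma_*}^2$ is the variance of a variable with range $O(h)$, so it is $O(h^2)$. The condition $\Phi'_{\sigma_*}(a_*)=1$ therefore gives

$$
(a_*b_*)^{-2}=1+(T-1)(g_*/b_*)^2+O(h^2).
$$

Jensen's inequality gives $1/b_*\le1/g_*-\kappa h/\sigma_*$, and so $g_*/b_*\le1-\kappa h/(T+\sqrt T)+O(h^2)$. Thus

$$
(a_*b_*)^{-2}\le T-2(1-T^{-1/2})\kappa h+O(h^2).
$$

For $T\ge2$, we have $2(1-T^{-1/2})>0.58$. If $h\le c_T'\kappa$ with $c_T'$ small, the right side is less than $T-\kappa h/2$, which is at most $T^2\lambda^4=\theta^4$. Apply Proposition 7.

*Part 3.* Here $\nu$ is the point mass at $h$, and $\theta>1$. Choose $\omega\in(0,1)$ so small that $\zeta=\{1+(T-1)\omega^2\}^{1/2}<\theta^2$. Define positive numbers by

$$
a_*b_*=\frac1\zeta,\qquad\frac{a_*}{b_*}=1+\frac{(T-1)\omega}{1+\zeta},\qquad g_*=\omega b_*,\qquad\sigma_*=a_*+\frac1{g_*},\qquad h=\sigma_*\Big(\frac1{g_*}-\frac1{b_*}\Big).
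$$

Then $\sigma_*-a_*-h/\sigma_*=1/b_*$, so $b_*$ and $g_*$ agree with (9). Next,

$$
\sigma_*-\beta_*-h/\sigma_*=(1+\zeta)a_*-\{1+(T-1)\omega\}b_*=\zeta b_*=1/a_* ,
$$

so $\Phi_{\sigma_*}(a_*)=a_*$. Finally, $\Phi'_{\sigma_*}(a_*)=a_*^2\{b_*^2+(T-1)g_*^2\}=1$. This is an edge point with $\theta^2a_*b_*=\theta^2/\zeta>1$, and Proposition 7 applies. ∎
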